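# QoS-Differentiated Cloud Pricing with Many SLAs: An Approximation Scheme, a Faster Exact Algorithm, and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Wu and De Pellegrini, a cloud provider prices $L$ service level agreements (SLAs) for $K$ users and divides $m$ servers among the SLAs. Their algorithm for the optimal prices examines $\Theta(K^L)$ candidates for fixed $L$. We give two improvements, stated for positive utilities and users sorted by weight. First, for fixed $L$ the optimum is found in $O(K^{\lceil L/2\rceil}\log^5K)$ arithmetic operations. Second, for arbitrary $L$ there is a fully polynomial-time approximation scheme. At fixed accuracy and with polynomially related rates, its operation count is nearly linear in $K+L$. We also prove that exact optimization is NP-hard, even with unit arrival rates, and separately even with fewer servers than users. Finally, $L$-SUM reduces to pricing with $L$ SLAs, so under the Exponential Time Hypothesis the exponent of an exact algorithm must grow linearly in $L$.

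## 1 Introduction

### 1.1 Motivation

A server can run at a higher load if its jobs may wait longer. A cloud service provider (CSP) can therefore gain by selling slower service at a discount. Wu and De Pellegrini [1] formalized this with a menu of SLAs, each served by its own group of servers. The prices decide which SLA each user picks, and the group sizes decide how many jobs can be admitted.

Their main theorem [1, Theorem 5.4] gives the optimal prices in polynomial time when $L$ is a constant. The algorithm tries every division of the ordered users into consecutive classes. Over all subsets of the menu, this makes $\binom{K+L}{L}$ candidates. We ask whether the exponent can be lowered, and what can be achieved in polynomial time when $L$ is part of the input.

Two features obstruct a plain dynamic program. The SLAs share an integer budget of servers. Moreover, an SLA may reject part of its demand, and the resulting loss depends on its price, which depends on all later classes.

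### 1.2 Main Results

The algorithms need only Assumption 1 below. It holds for the utilities of [1] when they are positive, and nonpositive values cost one more factor $L$ (Remark 4.1). Running times count arithmetic operations, with the users given in sorted order.

**(i) Exact Optimization** (Section 5.1). For fixed $L$, the optimum is computed in time $O(K^{\lceil L/2\rceil}\log^5K)$, independently of $m$. For the six SLAs studied numerically in [1], the exponent falls from 6 to 3.

**(ii) Arbitrarily Many SLAs** (Section 5.2). Prices and a server allocation earning a $1-\varepsilon$ fraction of the optimum are computed in time
$$O\big(K+L\,\varepsilon^{-7}\log^9(\rho L/\varepsilon)\big).$$
Here $\rho$ is twice the ratio of the total arrival rate to the smallest rate of a user or a server. No constraint is relaxed.

**(iii) Limits** (Section 6). Exact optimization is NP-hard with unit arrival rates, and also with $m<K=L$. Thus, unless P = NP, no exact algorithm is polynomial in the input length and $m$. In addition, $L$-SUM reduces to pricing with exactly $L$ SLAs. All three reductions use one fixed utility function and one dispatching policy allowed in [1].

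## 2 Related Works

**Delay-Differentiated Pricing.** The closest work is [1], and we know of no later improvement of its running time. We use its formula for the prices of a given division of the users, and its greedy server allocation. The price formula is an instance of the classical theory of screening [3]. Wu, De Pellegrini and Casale [2] study a variant in which no job is rejected, the first price is fixed, and the delays are decision variables. That is a different problem, which we do not treat.

**Algorithmic Tools.** Our exact algorithm combines meet-in-the-middle [4] with range trees [5] and extreme-point queries [6]. The new step is to express revenue, including rounding and rejection, as a three-dimensional inner product. Our approximation scheme uses state trimming [7] and the binary-counter merging of Bentley and Saxe [8].

**Hardness.** Our reduction with few servers produces a half-product, a type of quadratic function whose minimization Badics and Boros [9] showed to be NP-hard. Pătraşcu and Williams [10] showed that $L$-SUM needs an exponent linear in $L$ under the Exponential Time Hypothesis (ETH). For odd $L\ge3$, randomized algorithms on polynomially bounded integers now achieve an exponent below $\lceil L/2\rceil$ [11]. For even $L$, we know of no exponent below $L/2$.

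## 3 System Description

### 3.1 SLAs and Servers

The CSP has $m\ge1$ identical servers. SLA $l\in\{1,\dots,L\}$ promises an expected waiting time of at most $\varphi_l$, where $\varphi_1<\dots<\varphi_L$. One server keeps this promise up to a job rate $\lambda_l$, where $0<\lambda_1\le\dots\le\lambda_L$. The price $\theta_l$ lies in $(0,\infty]$, and $\infty$ means that the SLA is not offered.

### 3.2 User's Choice

User $i\in\{1,\dots,K\}$ submits jobs at rate $h_i>0$ and has utility $U_{i,l}$ for SLA $l$. Put $H_i=h_1+\dots+h_i$ and $H_0=0$. Buying nothing is option $L+1$, with utility and price zero. Each user picks an option maximizing $U_{i,l}-\theta_l$. The rule for ties will not matter. Let
$$\Delta_{i,l}=U_{i,l}-U_{i,l+1}\qquad(1\le l\le L).$$

**Assumption 1.** For every $l\le L$, we have $\Delta_{1,l}>\dots>\Delta_{K,l}>0$.

In [1], $U_{i,l}=\alpha_i\,\mathcal U'(\varphi_l)+\mathcal U''(\varphi_l)$. There the weights $\alpha_1>\dots>\alpha_K$ are positive, $\mathcal U'$ is positive and strictly decreasing, and $\mathcal U''$ is nonincreasing. Assumption 1 follows when all $U_{i,l}$ with $l\le L$ are positive. For convenience we set $\Delta_{0,l}=\Delta_{1,l}$ and $\Delta_{K+1,l}=0$.

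### 3.3 Capacity Partition

Let $\Lambda_l$ be the total rate of the users who pick SLA $l$. The CSP chooses integers $m_l\ge0$ and accepted rates $a_l$ with
$$0\le a_l\le\min\{\Lambda_l,m_l\lambda_l\},\qquad \sum_l m_l\le m. \tag{1}$$
Its revenue is $\sum_l\theta_la_l$, summed over the offered SLAs.

## 4 Goals and Problem Formulation

Let OPT be the supremum of the revenue over all prices and allocations. The data are rational and written in binary. An arithmetic operation, a comparison, a floor, or an evaluation of $U_{i,l}$ takes unit time. All numbers in our algorithms have length polynomial in the input length and, in Section 5.2, in $1/\varepsilon$.

**Definition 4.1.** A *plan* $P$ consists of cuts $0=i_0\le i_1\le\dots\le i_L\le K$ and values $m_l,a_l$ satisfying (1) with $\Lambda_l=H_{i_l}-H_{i_{l-1}}$. Its *class* $l$ is the set of users $i_{l-1}+1,\dots,i_l$. Put
$$p_l=\sum_{j\ge l}\Delta_{i_j,j},\qquad A_l=\sum_{j\le l}a_j.$$
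The revenue of the plan is
$$V(P)=\sum_l p_la_l=\sum_l\Delta_{i_l,l}A_l. \tag{2}$$

The next two lemmas put the structural results of [1] in the form we need. They are proved in the Appendix.

**Lemma 4.1.** $\mathrm{OPT}=\max_PV(P)$. Given a plan, let $\xi>0$ be less than $\Delta_{i_l,l}-\Delta_{i_l+1,l}$ for every $l$ with $i_l\ge1$. Offer these SLAs at prices $\theta_l=p_l-(L+1-l)\xi$. Then each user's unique best option is the one the plan assigns, and the revenue is at least $V(P)-L\xi H_K$.

As in [1], exact optimization therefore means finding an optimal plan, whose prices are then lowered by an arbitrarily small amount.

**Remark 4.1.** Suppose that some utilities of the form used in [1] are nonpositive. For each $t\le L$, keep SLAs $1,\dots,t$ and the users with $U_{i,t}>0$. This subinstance satisfies Assumption 1. By the monotonicity shown in the proof of Lemma 4.1, it contains every outcome whose last chosen SLA is $t$. For small $\xi$, the same proof shows that the deleted users buy nothing. It suffices to solve these $L$ subinstances.

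Call SLA $l$

- *saturated* if $m_l=\lfloor\Lambda_l/\lambda_l\rfloor$ and $a_l=m_l\lambda_l$;
- *complete* if $m_l=\lceil\Lambda_l/\lambda_l\rceil$ and $a_l=\Lambda_l$;
- *marginal* if $m_l=m-\sum_{j\ne l}m_j$ and $a_l=m_l\lambda_l$.

**Lemma 4.2.** Some optimal plan has the following properties:

1. $a_l=\min\{\Lambda_l,m_l\lambda_l\}$ for all $l$;
2. if $m_l=0$, then class $l$ is empty;
3. every SLA is saturated or complete, except possibly one, which is marginal.

## 5 Revenue Maximization

### 5.1 Optimal Prices

For $L=1$ we scan all cuts. Let $L\ge2$ and $c=\lceil L/2\rceil$. We enumerate the first $c$ cuts and the remaining cuts separately. Only class $c+1$ has one endpoint in each part.

A *guess* names a marginal SLA $e$, or says that there is none. Unless $e=c+1$, it also specifies a label, saturated or complete, for SLA $c+1$, and a number $\sigma\in\{-1,0,1\}$. There are $O(L)$ guesses.

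Fix a guess. A *left half* consists of cuts $i_1\le\dots\le i_c$ and a label for each SLA $l\le c$ other than $e$. A *right half* consists of cuts $i_{c+1}\le\dots\le i_L$ and a label for each SLA $l\ge c+2$ other than $e$. The number of halves of either kind is at most
$$N=2^c\binom{K+c}{c}.$$

A pair of halves defines a candidate plan as follows. Each labelled SLA $l\ne c+1$ receives the values $m_l,a_l$ prescribed by its label. If SLA $c+1$ is labelled, set
$$m_{c+1}=\lfloor H_{i_{c+1}}/\lambda_{c+1}\rfloor-\lfloor H_{i_c}/\lambda_{c+1}\rfloor+\sigma. \tag{3}$$
Its accepted rate is $m_{c+1}\lambda_{c+1}$ under the label saturated and $\Lambda_{c+1}$ under the label complete. Finally, SLA $e$ receives the values that make it marginal.

Both $\lfloor x-y\rfloor$ and $\lceil x-y\rceil$ differ from $\lfloor x\rfloor-\lfloor y\rfloor$ by at most one. Hence the plan of Lemma 4.2 is a candidate for some guess.

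A *left function* is a quantity determined by the guess and the left half. *Right functions* are defined likewise.

**Lemma 5.1.** Fix a guess. A candidate is a plan if and only if it satisfies a system of at most four inequalities of the form "left function $\le$ right function". Its revenue then equals
$$Y_0+X_1+X_2Y_2+X_3Y_3, \tag{4}$$
where the $X$'s are left functions and the $Y$'s are right functions. Each function is computable in time $O(L)$.

*Proof.* Call a quantity *split* if it is a left function plus a right function. Every $\Lambda_l$ is split. By (3), so are $m_l$ and $a_l$ for $l\ne e$. Write $\sum_{l\ne e}m_l=M^-+M^+$, with $M^-$ left and $M^+$ right. Then $m_e=m-M^--M^+$ is split too.

The labelled SLAs other than $c+1$ satisfy their rate constraints automatically. The remaining conditions are:

- $0\le m_{c+1}\lambda_{c+1}\le\Lambda_{c+1}$ if SLA $c+1$ is labelled saturated, or $0\le\Lambda_{c+1}\le m_{c+1}\lambda_{c+1}$ if it is labelled complete;
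- $0\le m_e\lambda_e\le\Lambda_e$ if $e$ exists, or $M^-+M^+\le m$ otherwise.

In every case they imply $\Lambda_{c+1}\ge0$, that is, $i_c\le i_{c+1}$. Each inequality compares split quantities, so it can be rearranged into the stated form.

For the revenue, put $p=p_{c+1}$, a right function. For $l\le c$ we have $p_l=d_l+p$, where $d_l=\sum_{j=l}^c\Delta_{i_j,j}$ is a left function. Consider the terms $p_la_l$ with $l\ne e$. For $l\le c$, the rate $a_l$ is a left function. For $l=c+1$, the term is $p$ times a split quantity. For $l>c+1$, the term is a right function. Their sum therefore has the form $Y_0+X_1+X_2p$.

It remains to add $p_e\lambda_e(m-M^--M^+)$ if $e$ exists. If $e>c$, this is a right function plus $M^-\cdot(-\lambda_ep_e)$. If $e\le c$, it equals
$$\lambda_ed_e(m-M^-)+(-\lambda_eM^-)\,p+d_e\cdot(-\lambda_eM^+)+\lambda_ep(m-M^+).$$
In both cases we obtain (4) with $Y_2=p$. ∎

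We use two standard data structures.

- A range tree on $N$ keys in $\mathbb R^4$ is built in time $O(N\log^4N)$ and has canonical subsets of total size $O(N\log^4N)$. In time $O(\log^4N)$ it expresses the keys in any orthant as a union of $O(\log^4N)$ canonical subsets [5].
- Any $t$ points of $\mathbb R^3$ can be preprocessed in time $O(t\log t)$ so that a point maximizing a given linear function is found in time $O(\log t)$ [6].

**Algorithm 1.** For each guess:

1. Store the left halves in a range tree, keyed by the left sides of the inequalities of Lemma 5.1.
2. For each canonical subset, preprocess its points $(X_1,X_2,X_3)$ for linear maximization.
3. For each right half, maximize $X_1+X_2Y_2+X_3Y_3$ over the orthant of compatible left halves.

Return the best plan found.

**Theorem 5.1.** Under Assumption 1, Algorithm 1 returns an optimal plan in time $O(LN\log^5N)$. For fixed $L$, this is $O(K^{\lceil L/2\rceil}\log^5K)$.

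*Proof.* By Lemma 5.1, the algorithm finds the best candidate that is a plan, and an optimal plan is among the candidates. For one guess, preprocessing takes time $O(N\log^5N)$, and each of the at most $N$ queries takes time $O(\log^5N)$. Evaluating the functions costs $O(L)=O(\log N)$ per half. ∎

### 5.2 Near-Optimal Prices for Arbitrarily Many SLAs

We may take $\varepsilon\le1/6$ to be the reciprocal of an integer. Define
$$a_{\min}=\min\{\lambda_1,h_1,\dots,h_K\},\qquad \rho=2H_K/a_{\min},\qquad J=\min\{L,\lceil\log_{1+\varepsilon}\rho\rceil\}.$$
Note that $\rho\ge2K$. Nonzero accepted rates will come from the grid
$$G=\{\tfrac12a_{\min}(1+\varepsilon)^t:t=0,1,\dots\}\cap(0,H_K].$$
Servers will be assigned in bundles of size $u=\max\{1,\lfloor\varepsilon m/J\rfloor\}$, so that $m/u\le2J/\varepsilon$. Serving rate $a$ under SLA $l$ then takes
$$\mu_l(a)=u\lceil a/(u\lambda_l)\rceil$$
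servers.

**Lemma 5.2.** There is a plan $\hat P$ with $V(\hat P)\ge(1-3\varepsilon)\mathrm{OPT}$ in which at most $J$ rates $\hat a_l$ are nonzero, each nonzero rate lies in $G$, and $\hat m_l=\mu_l(\hat a_l)$ for all $l$.

*Proof.* Start with the plan of Lemma 4.2. Its nonzero rates are at least $a_{\min}$. Let $l_1$ be the first index with $A_{l_1}>0$. Let $l_{k+1}$ be the first index with $A_{l_{k+1}}>(1+\varepsilon)A_{l_k}$, as long as one exists. Since $A_L\le H_K$, at most $J$ indices are selected. Each has $a_{l_k}>0$.

Move the users, servers and accepted rates of SLAs $l_{k-1}+1,\dots,l_k$ to SLA $l_k$, where $l_0=0$. Drop everything after the last selected SLA. The result is a plan because $\lambda_l$ is nondecreasing.

Consider an index $l\ge l_1$, and let $l_k$ be the last selected index not exceeding it. The new $l$-th cut is $i_{l_k}\le i_l$, and the new cumulative rate is $A_{l_k}\ge A_l/(1+\varepsilon)$. By (2) and Assumption 1, the new revenue is at least $(1-\varepsilon)\mathrm{OPT}$.

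Now keep the cuts, and replace each nonzero rate $a$ by the largest $\hat a\in G$ with $\hat a\le(1-\varepsilon)a$. It exists because $a\ge a_{\min}$, and it satisfies $\hat a\ge(1-2\varepsilon)a$. This gives the revenue bound. If $u=1$, no SLA needs more servers than before. If $u>1$, then
$$\sum_l\mu_l(\hat a_l)\le(1-\varepsilon)m+Ju\le m.\qquad ∎$$

The *state* of a plan at time $l$ is $(i_l,A_l,M_l,R_l)$, where
$$M_l=\sum_{j\le l}m_j,\qquad R_l=\sum_{j\le l}\Delta_{i_j,j}A_j.$$
Always $R_l\le R_L=V(P)\le\mathrm{OPT}$. If the classes after $t$ are empty, then $R_l=R_t+(U_{i_t,t+1}-U_{i_t,l+1})A_t$ for $l\ge t$. Thus a stored state is brought up to date in constant time. We use two operations.

**Extension.** Take a plan that uses only SLAs before $l$, and a rate $a\in G$. Set $a_l=a$ and $m_l=\mu_l(a)$. Let $i_l$ be the least index with $H_{i_l}\ge H_{i_{l-1}}+a$, and leave the later classes empty. Discard the result if no such index exists or more than $m$ servers are used.

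**Trimming at time $l$.** Take a set of plans produced by extensions, and let $R_{\max}$ be their largest $R_l$. Put $\tau=1+\lfloor\log_2L\rfloor$ and $\delta=\varepsilon/(J\tau)$. Group the plans by the triple
$$\Big(M_l,\ \big\lfloor\log_{1+\delta}(2A_l/a_{\min})\big\rfloor,\ \big\lfloor R_l/(\delta R_{\max})\big\rfloor\Big).$$
From each group keep one plan with the smallest $i_l$.

Trimming all plans at every time would incur $L$ errors. To incur only $J\tau$, we keep the plans in ranked pools.

**Algorithm 2.** Begin with no pools. For $l=1,\dots,L$:

1. Extend the empty plan, and a copy of every plan in every pool, by each $a\in G$ at SLA $l$.
2. Trim these extensions at time $l$, and store the result as a new pool of rank 0.
3. While two pools have the same rank $r$, replace them by their union, trimmed at time $l$, with rank $r+1$.

Return the best plan in the final pools.

**Theorem 5.2.** Under Assumption 1, Algorithm 2 returns a plan of revenue at least $(1-5\varepsilon)\mathrm{OPT}$. Consequently, prices and an allocation earning at least $(1-\varepsilon)\mathrm{OPT}$, with no user indifferent between best options, are computable in time
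$$O\big(K+LJ^3\varepsilon^{-4}\log^6(\rho L/\varepsilon)\big)\subseteq O\big(K+L\varepsilon^{-7}\log^9(\rho L/\varepsilon)\big).$$

*Proof.* We follow one stored plan, the *witness*, and compare it with $\hat P$. Initially the witness is the empty plan. At a time $l$ with $\hat a_l>0$, it is replaced by its extension by $\hat a_l$. Whenever it undergoes trimming, it is replaced by the plan kept from its group.

We claim that, after $k$ trimmings in total, the state of the witness at time $l$ satisfies
$$i_l\le\hat i_l,\quad M_l=\hat M_l,\quad A_l\ge(1-\delta)^k\hat A_l,\quad R_l\ge(1-\delta)^k\hat R_l-k\delta\,\mathrm{OPT}. \tag{5}$$
This holds at time 0. Suppose it holds at time $l-1$. If $\hat a_l>0$, then
$$H_{i_{l-1}}+\hat a_l\le H_{\hat i_{l-1}}+\hat a_l\le H_{\hat i_l},\qquad M_{l-1}+\mu_l(\hat a_l)=\hat M_l\le m.$$
So the extension exists and has $i_l\le\hat i_l$. If $\hat a_l=0$, then $i_l=i_{l-1}\le\hat i_l$.

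In both cases $M_l=\hat M_l$ and $A_l=A_{l-1}+\hat a_l\ge(1-\delta)^k\hat A_l$. By Assumption 1, the increment $\Delta_{i_l,l}A_l$ of $R$ is at least $(1-\delta)^k\Delta_{\hat i_l,l}\hat A_l$. Thus (5) holds at time $l$ before trimming.

A trimming preserves $M_l$ and does not increase $i_l$. It multiplies $A_l$ by at least $1-\delta$ and lowers $R_l$ by at most $\delta R_{\max}\le\delta\,\mathrm{OPT}$. This proves (5).

A pool of rank $r$ arises from $2^r$ iterations, so ranks are less than $\tau$. Each extension of the witness is therefore followed by at most $\tau$ trimmings before the next extension or the end. Hence $k\le J\tau$ and $k\delta\le\varepsilon$. At time $L$, (5) gives revenue at least
$$(1-\varepsilon)(1-3\varepsilon)\mathrm{OPT}-\varepsilon\,\mathrm{OPT}\ge(1-5\varepsilon)\mathrm{OPT}.$$
Apply Lemma 4.1 to the returned plan $P$ with $\xi\le\varepsilon V(P)/(LH_K)$. The posted prices earn at least $(1-6\varepsilon)\mathrm{OPT}$, and we rescale $\varepsilon$.

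The prefix sums take time $O(K)$. A trimmed pool holds
$$O\big((J/\varepsilon)\,\delta^{-2}\log\rho\big)=O(J^3\varepsilon^{-3}\tau^2\log\rho)$$
plans, each stored as a state and a pointer to its predecessor. An iteration extends at most $\tau$ pools by $|G|=O(\varepsilon^{-1}\log\rho)$ rates. Binary search finds the cut and the group of an extension in time $O(\log(\rho L/\varepsilon))$. The merges cost no more than this. Summing over the $L$ iterations gives the first bound, and $J=O(\varepsilon^{-1}\log\rho)$ gives the second. ∎

Since $\log\rho$ is polynomial in the input length, this is a fully polynomial-time approximation scheme.

## 6 Limits of Exact Optimization

We use the Random dispatching policy of [1] with exponential runtimes of mean one, for which $\varphi_l=\lambda_l/(1-\lambda_l)$. We also fix the utility $(1+\alpha)/(1+\varphi)$, which satisfies Assumption 1 of [1]. We call such instances *standard*.

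Put $g_i=1+\alpha_i$, $\lambda_{L+1}=1$ and $\ell_l=\lambda_{l+1}-\lambda_l$. Then $U_{i,l}=g_i(1-\lambda_l)$, and (2) becomes
$$V(P)=\sum_l\ell_l\,g_{i_l}A_l, \tag{6}$$
where terms with $i_l=0$ vanish. Any rationals $0<\lambda_1<\dots<\lambda_L<1$ and $g_1>\dots>g_K>1$ arise in this way.

The decision problem asks whether OPT reaches a given threshold. It lies in NP, since the cuts and server counts form a certificate.

### 6.1 Hardness from the Server Budget

**Lemma 6.1.** Let $w_1,\dots,w_L$ be positive integers with $w_L\ge2$. Put $W_l=w_l+\dots+w_L$ and $\lambda_l=1/W_l$. Let $Z_1,\dots,Z_L$ be nonempty finite sets of positive rationals with $\max Z_l<\min Z_{l+1}$, and let $H_1<\dots<H_K$ list their union.

In polynomial time one can compute a number $B$ and weights $g_1>\dots>g_K>1$, with $g_iH_i$ strictly increasing in $i$, such that the following holds for every $m$. Each plan has $V(P)\le m+B$, with equality if and only if
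$$\sum_lm_l=m,\qquad H_{i_l}\in Z_l\ \text{ and }\ a_l=\Lambda_l=m_l\lambda_l\quad\text{for all }l. \tag{7}$$

*Proof.* Put $s_l=w_l/\ell_l$. Then $s_l=W_lW_{l+1}$ for $l<L$, and $s_L=W_L^2/(W_L-1)\le2W_L$. Since $W_l\ge3$ for $l<L$, we have $s_1>\dots>s_L>1$.

Let $t_l$ be the midpoint of $\max Z_l$ and $\min Z_{l+1}$. Define
$$b_1=1,\qquad b_{l+1}=b_l+(s_l-s_{l+1})t_l,\qquad r(z)=\min_l(s_lz+b_l).$$
Line $l+1$ minus line $l$ equals $(s_l-s_{l+1})(t_l-z)$. So line $l$ is the unique minimizer at every $z\in Z_l$.

Set $g_i=r(H_i)/H_i=\min_l(s_l+b_l/H_i)$ and $B=\sum_l\ell_lb_l$. As $b_l>0$ and $s_l>1$, the weights have the stated properties.

Every plan satisfies
$$m\ge\sum_lm_l\ge\sum_lW_la_l=\sum_lw_lA_l.$$
By (6), it follows that $V(P)-m\le\sum_l\ell_l(g_{i_l}-s_l)A_l$. Since $0\le A_l\le H_{i_l}$, for $i_l\ge1$ we have
$$(g_{i_l}-s_l)A_l\le\max\{0,\ r(H_{i_l})-s_lH_{i_l}\}\le b_l.$$
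The left side equals $b_l$ exactly when $A_l=H_{i_l}\in Z_l$. For $i_l=0$ the term is zero and hence less than $b_l$. Equality in all these inequalities is therefore equivalent to (7). ∎

The problem $L$-SUM gives $L$ lists of at most $n$ integers in $[0,C)$ and a target $T$. It asks for one entry from each list such that the entries sum to $T$.

**Theorem 6.1.** For standard instances:

1. The decision problem is NP-complete, even if all $h_i=1$.
2. For fixed $L$, the problem $L$-SUM reduces in $O(n\log n)$ operations to one instance with $L$ SLAs, at most $Ln$ users, and numbers of $O(\log C)$ bits.
3. Under ETH there is $\gamma>0$ such that, for every sufficiently large fixed $L$, no exact algorithm runs in time $K^{\gamma L}b^{O(1)}$. Here $b$ is the largest bit length of an input number.

*Proof.* Suppose the sets $Z_l$ consist of integers. Then (7) is attainable if and only if
$$\sum_lw_lz_l=m\quad\text{for some } z_1\in Z_1,\dots,z_L\in Z_L.$$
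Indeed, with $z_l=H_{i_l}$ and $z_0=0$, condition (7) forces $m_l=W_l(z_l-z_{l-1})$. These are positive integers, and their sum is $\sum_lw_lz_l$.

For part 1, take a Subset Sum instance with positive integers $x_1,\dots,x_L$ and target $T$. After doubling all numbers, $x_L\ge2$. Use $w_l=x_l$, $Z_l=\{2l-1,2l\}$ and $m=T+\sum_l(2l-1)x_l$.

For part 2, use $w_l=2$, $Z_l=\{lC+x:x\text{ in list }l\}$ and $m=2T+L(L+1)C$.

For part 3, sparsification [12] and the textbook reduction from 3-SAT give the following consequence of ETH. For some $\gamma>0$, Subset Sum with $n$ items of $O(n)$ bits cannot be solved in time $O(2^{2\gamma n})$. Split the items into $L\ge1/\gamma$ nearly equal groups, list the subset sums of each group, and apply part 2. Then $K\le L2^{\lceil n/L\rceil}$, so the supposed algorithm would solve Subset Sum in time $2^{\gamma n}n^{O(1)}$. ∎

For even $L$, lowering the exponent of Theorem 5.1 would thus beat meet-in-the-middle for $L$-SUM in the same model of computation.

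### 6.2 Hardness with Few Servers

The reduction in part 1 above uses exponentially many servers. Rejection of jobs is a second source of hardness, and it persists when $m$ is small.

**Theorem 6.2.** The decision problem is NP-complete for standard instances with $m<K=L$.

*Proof.* Take a Subset Sum instance with positive integers $x_1,\dots,x_n$ and target $T$. We build an instance with a unique optimal plan and then perturb it.

**The base instance.** Let $m=2n+1$. Apply Lemma 6.1 with $m$ SLAs, taking $w_j=1$ for $j<m$ and $w_m=8m$. Thus $\lambda_j=1/(9m-j)$. Take $Z_j=\{\lambda_1+\dots+\lambda_j\}$, so that $h_j=\lambda_j$.

By (7), the unique optimal plan $P_0$ has $i_j=j$, $m_j=1$ and $a_j=\lambda_j$. Let $V_0$ be its revenue. From now on, $\lambda_j,\ell_j,g_j,H_j$ refer to this instance, and $p_j=\sum_{l\ge j}\ell_lg_l$.

We have $\lambda_j\le1/(8m)$ and $g_1\le g_mH_m/H_1\le2mg_m$. Also $p_j\ge g_m(1-\lambda_j)\ge7g_m/8$ and $H_j\le1/8<g_m/8$. Hence
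$$\frac{p_j-H_j}{g_{j-1}\lambda_j}\ge3\qquad(j\ge2). \tag{8}$$

**The perturbation.** Let $\eta>0$ be a small rational. For each item $k$, write $j=2k$ and define
$$q_k=\eta x_k,\qquad \pi_k=q_k\,\frac{p_j-H_j-q_k/2-\eta T}{g_{j-1}(\lambda_j+q_k)},\qquad \kappa_k=\frac{q_k+\pi_k(g_{j-1}-g_j)}{\ell_j-\pi_k}.$$
After SLA $j$, insert a *twin SLA* with server rate $\lambda_j+\pi_k$. After user $j$, insert a *twin user* with arrival rate $q_k$ and weight $g_j-\kappa_k$. The new instance has $K=L=3n+1$, and still $m$ servers.

The three quantities $q_k,\pi_k,\kappa_k$ are $O(\eta)$. By (8) and Lemma 6.1, for small $\eta$ we have
$$q_k\le\pi_k<\ell_j,\qquad 0<\kappa_k<g_j-g_{j+1},\qquad (g_{j-1}-g_j)\sum_tq_t<g_jH_j-g_{j-1}H_{j-1}. \tag{9}$$
In particular, the new instance is standard.

Let $S$ be the length of the Subset Sum input. All base quantities are rationals of length polynomial in $S$. So the constants in $O(\eta)$, here and below, are at most $2^{\mathrm{poly}(S)}$, and the positive gaps used in (9) are at least $2^{-\mathrm{poly}(S)}$.

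**Optimal plans stay close to $P_0$.** Let group $j$ consist of SLA $j$ and its twin, if it has one. From a plan $P$ of the new instance, form a base plan $\bar P$ as follows. Its $j$-th cut counts the original users up to the last cut of group $j$. Its SLA $j$ receives all servers of group $j$ and accepts as much as (1) allows.

The demand and the capacity of a group exceed their counterparts in $\bar P$ by at most $O(\eta)$. The same then holds for its accepted rate. In (6), the terms with gap $\pi_k$ total $O(\eta)$. The last SLA of group $j$ has gap at most $\ell_j$, and the weight at its cut is at most the corresponding weight in $\bar P$. Therefore
$$V(P)\le V(\bar P)+O(\eta).$$

All values $V(\bar P)$ have a common denominator of length polynomial in $S$. Hence $V(\bar P)\le V_0-2^{-\mathrm{poly}(S)}$ unless $\bar P=P_0$. We can thus fix $\eta=2^{-\mathrm{poly}(S)}$ so that (9) holds and $V(P)\ge V_0$ implies $\bar P=P_0$.

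Revenue $V_0$ remains attainable, by keeping the cuts at the original users and leaving the twin SLAs unused. So the optimal plan of Lemma 4.2 has $\bar P=P_0$. Each group $j$ then has exactly one server and ends at user $j$ or its twin. Within a group, an SLA without a server has an empty class.

Such a plan is described by two bits per item. Let $y_k=1$ if the server of group $2k$ belongs to the twin SLA, and let $z_k=1$ if the group ends at the twin user. Every choice of bits gives a plan. An odd group $j$ accepts $\lambda_j$. Since $q_k\le\pi_k$, group $j=2k$ accepts $\lambda_j+y_kz_kq_k$.

**The revenue.** Put $E_k=\sum_{t\le k}y_tz_tq_t$. In (6), an odd group $j$ contributes $\ell_jg_j(H_j+E_{\lfloor j/2\rfloor})$. Group $j=2k$ contributes
$$(\ell_j-\pi_k)(g_j-z_k\kappa_k)(H_j+E_k)+\begin{cases}\pi_k(g_j-z_k\kappa_k)(H_j+E_{k-1}),&y_k=0,\\ \pi_kg_{j-1}(H_{j-1}+E_{k-1}),&y_k=1.\end{cases}$$

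If $y_k\ne z_k$, setting both bits to zero leaves every $E_t$ unchanged and raises the revenue. For $(y_k,z_k)=(0,1)$ this follows from $\kappa_k>0$. For $(1,0)$ it follows from the last inequality of (9). So we may assume $y=z$.

Compare the revenue with
$$\sum_j\ell_jg_j(H_j+E_{\lfloor j/2\rfloor})=V_0+\sum_ky_kq_kp_{2k}.$$
Only the groups $j=2k$ with $y_k=1$ differ from their term in this sum. By the definition of $\kappa_k$, the difference is
$$\begin{aligned}&\pi_kg_{j-1}(H_{j-1}+E_{k-1})-\big(\pi_kg_j+(\ell_j-\pi_k)\kappa_k\big)(H_j+E_k)\\&\qquad=-\pi_kg_{j-1}(\lambda_j+q_k)-q_k(H_j+E_k).\end{aligned}$$
Add $q_kp_j$ and substitute the definition of $\pi_k$. The result is
$$q_k\big(\eta T+q_k/2-E_k\big)=\eta T(E_k-E_{k-1})-\tfrac12(E_k^2-E_{k-1}^2).$$
The right side vanishes when $y_k=0$, so the sum over $k$ telescopes:
$$V=V_0+\tfrac12\eta^2T^2-\tfrac12\eta^2\Big(\sum_ky_kx_k-T\Big)^2.$$
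Thus $\mathrm{OPT}\ge V_0+\eta^2T^2/2$ if and only if some subset of the items sums to $T$. ∎

## 7 Concluding Remarks

Unless P = NP, the polynomial-time theorem of [1] does not extend to arbitrarily many SLAs. It does extend if an arbitrarily small fraction of the revenue is given up. For fixed $L$, its exponent can be reduced from $L$ to $\lceil L/2\rceil$, which is optimal up to a constant factor under ETH. These are worst-case bounds, and we have not evaluated the algorithms experimentally. It remains open whether the recent progress on $L$-SUM for odd $L$ carries over to pricing, and whether the problem stays hard when the arrival rates are equal and $m$ is also polynomially bounded.

## Appendix

*Proof of Lemma 4.1.* Fix any prices and any optimal choices of the users. Suppose that users $i<i'$ pick options $l>l'$, respectively. Adding their optimality inequalities gives $U_{i,l'}-U_{i,l}\le U_{i',l'}-U_{i',l}$, contrary to Assumption 1. So the choices are monotone and are described by cuts.

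Let class $l$ be nonempty. Let $l'$ be the next nonempty class, or $L+1$ if there is none. User $i_l$ weakly prefers $l$ to $l'$, so
$$\theta_l-\theta_{l'}\le U_{i_l,l}-U_{i_l,l'}=\sum_{j=l}^{l'-1}\Delta_{i_j,j}.$$
Summing gives $\theta_l\le p_l$ for every nonempty class. Hence $\mathrm{OPT}\le\max_PV(P)$.

Conversely, the prices in the statement are positive and strictly decreasing. For an offered SLA $l$, the surplus of user $i$ under $l$ minus the surplus under $l+1$ equals $\Delta_{i,l}-\Delta_{i_l,l}+\xi$. This is positive if $i\le i_l$ and negative if $i>i_l$. The unique best option is therefore the first $l$ with $i\le i_l$, or $L+1$ if there is none. Each price is within $L\xi$ of $p_l$, and the total accepted rate is at most $H_K$. Letting $\xi\to0$ completes the proof. ∎

*Proof of Lemma 4.2.* Among the optimal plans, take one minimizing $\sum_li_l$, and fix its cuts. As a function of $m_l$, SLA $l$ earns at best $p_l\min\{\Lambda_l,m_l\lambda_l\}$. The successive increments of this function are a block of $\lfloor\Lambda_l/\lambda_l\rfloor$ copies of $p_l\lambda_l$, then at most one smaller positive number, and then zeros.

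Sort the positive increments of all SLAs in nonincreasing order, breaking ties by $l$. Take the first $m$, or all of them if there are fewer. Each SLA receives an initial segment of its own increments, so this is an optimal allocation, and it has property 1.

Each block is contiguous in the sorted order, so at most one block is taken only in part. If that happens, all $m$ servers are used and the SLA of that block is marginal. Every other SLA is saturated, is complete, or has no server.

Suppose that $m_l=0$ and $i_l>i_{l-1}$. Replace $i_l$ by $i_{l-1}$. The allocation stays feasible, and by (2) the revenue does not fall. This contradicts the choice of the cuts and proves property 2. An SLA without a server is consequently empty, hence saturated, which gives property 3. ∎
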